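# Combining Separately Fitted Densities under Model Ambiguity: When Is the Optimal Portfolio Identified?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common response to model ambiguity is to fit several parametric densities separately, combine them, and choose a portfolio from the combination. This paper asks whether such a procedure can return the true optimal portfolio for every return density in an open set. I work at the population level, with bounded returns, analytic concave utility, interior optima and smooth nondegenerate fits.

Suppose that utility is not a polynomial, and that the fitted parameters, the fitted distances and finitely many moments together determine the portfolio. I show that locally, on a dense open set, the parameters of a single candidate already determine it. Nothing is assumed about the combination rule. With two or more risky assets the conclusion survives the addition of likelihood-optimal mixing weights, unless utility is a polynomial plus a multiple of a logarithm.

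For Kullback-Leibler fits of densities on the support of the returns, it follows that no such procedure is exact for a CARA or non-logarithmic CRRA investor with two or more risky assets. By contrast, two fits made in sequence recover any optimal portfolio in a given bounded set.

## 1 Introduction

> "Since all models are wrong the scientist must be alert to what is importantly wrong." (Box, 1976)

An investor does not need a correct model of returns. She needs a model whose errors leave her optimal portfolio unchanged. When each available model makes errors that matter, she may hope that a combination will make them cancel.

D'Amico (2003) proposes a procedure in this spirit. Each candidate density is fitted by minimizing its Kullback-Leibler distance from a nonparametric pilot estimate. The minimized distances are converted into weights, and the weighted models give the share that a CARA investor holds in stocks. The true density need not be a candidate, and the weights are meant to bring back information about misspecification from the pilot. This suggests a question. Can the candidates and the weighting rule be designed so that the portfolio is right whatever the true density, although no candidate gets it right alone?

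Under the regularity conditions of Section 4, I show that this cannot happen unless utility is a polynomial. The result holds for any finite number of candidates, any smooth integral distances and any rule, including rules that select or discard models. It holds even if the true density is known to lie in an arbitrarily small open set.

I then let the mixing weights be estimated by maximum likelihood. With several risky assets, this can help only if utility is a polynomial plus a multiple of a logarithm, and it does help the logarithmic investor. Finally, I determine which investors in several risky assets can be served by separate Kullback-Leibler fits on a symmetric support. The answer includes an unexpected class, whose exact models are the skew-symmetric densities of Azzalini (1985) and Azzalini and Capitanio (2003).

Three strands of literature are related. The closest asks what one misspecified likelihood estimates consistently. Gourieroux, Monfort and Trognon (1984) settle this for means, and Komunjer (2005) for quantiles. For a scalar target, van der Laan and Gruber (2016) construct a family whose score is everywhere the efficient influence function. Grünwald (1999) obtains likelihoods by exponentiating a loss, and the exact models exhibited below use his device. Dimitriadis, Fissler and Ziegel (2020) show that integrability conditions separate scalar from vector targets. Elmachtoub et al. (2023) and Lan et al. (2025) study the decision loss caused by a given misspecified model.

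The second strand concerns density combination. Likelihood-optimal weights are studied by Hall and Mitchell (2007) and Geweke and Amisano (2011), and Zischke et al. (2022) compare separate with joint estimation of the components. These papers evaluate predictive scores, whereas I ask what the combination identifies.

The third strand asks how many elicited statistics are needed to compute another (Lambert, Pennock and Shoham, 2008; Frongillo and Kash, 2021). Theorem 1 shows that, for a portfolio of $d$ assets and non-polynomial utility, no finite number of regular, separately fitted statistics of dimension below $d$ is enough. Its proof adapts the elimination of unknown functions by differentiation, which goes back to Abel (1823); see also Vitushkin and Henkin (1967) on linear superpositions. I know of no earlier reduction of a model combination to one of its members of the kind given in Theorems 1 and 2.

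Sections 2 and 3 describe the fits and the combination rules. Section 4 states the identification results, Section 5 applies them to asset allocation, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Description of the decision problem and of the fits

The excess returns $x$ on $d$ risky assets lie in a compact set $S\subset\mathbb R^d$, which is the closure of its nonempty interior. Integrals are over $S$. The true density $g$ belongs to the set $\mathcal G$ of positive continuous densities on $S$, equipped with the supremum norm.

Utility $u$ is a function of the portfolio's excess return, defined on an open interval $I$ containing $0$. The feasible portfolios form the open convex set $\mathcal A=\{a: a\cdot x\in I \text{ for all } x\in S\}$, and the optimal one is

$$a(g)=\arg\max_{a\in\mathcal A}\int u(a\cdot x)\,g(x)\,dx. \tag{1}$$

Candidate $j=1,\dots,J$ has a parameter in an open set $\Theta_j\subset\mathbb R^{k_j}$. It is fitted by minimizing

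$$D_j(g,\theta)=\int\rho_j(x,g(x),\theta)\,dx. \tag{2}$$

Write $\theta_j(g)$ for the fitted parameter and $\Delta_j(g)=D_j(g,\theta_j(g))$ for the fitted distance. To isolate misspecification from sampling error, I use $g$ itself in place of the pilot estimate.

For a family $f_j(x;\theta)$, the choice $\rho_j=y\log(y/f_j(x;\theta))$ gives the Kullback-Leibler distance $KI(g,f_j)$. The choice $y^2\log(y/f_j)$ gives the population counterpart of the sum over observations in D'Amico's equation (2). Hellinger and squared-error distances also have the form (2). I allow $k_j=0$, which covers fixed densities and statistics such as $\int g\log g$.

## 3 Description of the combination rules

Fix finitely many functions $m_i\in L^2(S)$. The *record* of the estimation step is

$$R(g)=\Big(\theta_1(g),\dots,\theta_J(g);\ \Delta_1(g),\dots,\Delta_J(g);\ \big(\textstyle\int m_i g\big)_i\Big). \tag{3}$$

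A combination rule is any function from records to portfolios. One example optimizes under a mixture whose weights depend on the distances. Another averages the portfolios recommended by the candidates.

**Definition.** *A statistic determines the portfolio on a set of densities if any two densities in the set with the same value of the statistic have the same optimal portfolio.*

Thus $R$ determines the portfolio on a set exactly when some rule is correct throughout that set.

The weights may instead be estimated. Suppose that the first $K$ candidates have fitted densities $f_j=f_j(\cdot\,;\theta_j(g))$, and write $M_c=\sum_{j\le K}c_jf_j$ for $c\in\mathbb R^K$. The likelihood-optimal weights are

$$w(g)=\arg\min\Big\{KI(g,M_w):\ w_j\ge0,\ \textstyle\sum_jw_j=1\Big\}. \tag{4}$$

In general they contain information that is not in $R(g)$.

## 4 Identification results

Throughout, $\mathcal U$ is a nonempty open subset of $\mathcal G$, and smooth means infinitely differentiable. The assumptions are the following.

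**A1:** $u$ is real analytic on $I$, with $u'>0$ and $u''<0$. The maximum in (1) is attained for every $g\in\mathcal U$.

**A2:** Each $\rho_j(x,y,\theta)$ and all its derivatives in $(y,\theta)$ are continuous on $S\times(0,\infty)\times\Theta_j$. On $\mathcal U$, $\theta_j(g)$ is a local minimizer of (2), is continuous in $g$, and has positive definite Hessian $H_j(g)$. The constant $1$ and the components of

$$s_j(x)=-\partial_y\partial_\theta\rho_j(x,g(x),\theta_j(g))$$

are linearly independent.

**A3:** For $j\le K$, $f_j(x;\theta)$ is positive, and it and all its $\theta$-derivatives are continuous on $S\times\Theta_j$. On $\mathcal U$ the $K$ fitted densities are linearly independent on $S$, and the weights (4) are positive.

**A4:** Every criterion with $k_j>0$ is the Kullback-Leibler distance to a family of positive densities that integrate to one on $S$.

For a Kullback-Leibler fit, $s_j$ is the score, and A2 requires the two matrices in the usual sandwich formula to be nonsingular. A3 is used only for estimated weights, and A4 only in Section 5.2.

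### 4.1 Rules based on the parameters and the distances

**THEOREM 1 (Reduction to one candidate):** *Assume A1 and A2, and suppose that $u$ is not a polynomial. If $R$ determines the portfolio on $\mathcal U$, then every density in a dense open subset of $\mathcal U$ has a neighborhood on which*

$$a(g)=\alpha(\theta_j(g)) \tag{5}$$

*for a single index $j$ and a smooth function $\alpha$. For this index, $k_j\ge d$.*

Proof: Appendix 7.2.

Suppose that no candidate determines the portfolio on any open set. Then every open subset of $\mathcal U$ contains two densities that have identical records and different optimal portfolios. Every rule is wrong at one of them.

The exception is necessary, since a polynomial expected utility is determined by finitely many moments. Note also that the criteria (2) need not come from density models. Under the hypotheses of the theorem, the optimal portfolios and maximized utilities for all proper subsets of the assets do not determine the optimal portfolio of all $d$ assets.

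The idea of the proof is as follows. If a rule is exact, the integrand of the investor's first-order condition is a sum of terms, one for each candidate. If no candidate determines the portfolio, then for each $j$ we can move $g$ so that the portfolio changes while $\theta_j$ does not. Differentiating along these movements removes the terms one at a time. What remains is a differential equation that only a polynomial utility can satisfy.

### 4.2 Rules that also use estimated weights

**THEOREM 2 (Optimal pools):** *Assume A1–A3 and $d\ge2$. Suppose that $u$ is not of the form*

$$u(t)=p(t)+\kappa\log(1+\beta t),\qquad p\text{ a polynomial},\quad \kappa,\beta\in\mathbb R. \tag{6}$$

*If $(R,w)$ determines the portfolio on $\mathcal U$, then the conclusion of Theorem 1 holds.*

Proof: Appendix 7.3.

The logarithm is a true exception, because of the known equivalence between mixture likelihood and log-optimal investment (Vardi and Lee, 1993). Let $u(t)=\log(1+t)$, let $h\in\mathcal G$ have mean zero, and let $b_1,\dots,b_{d+1}\in\mathcal A$ be affinely independent. Take the fixed candidates $f_j=h(x)(1+b_j\cdot x)$. Then $M_w=h(x)(1+\sum_jw_jb_j\cdot x)$, so problem (4) is the investor's own problem. Hence $a(g)=\sum_jw_j(g)b_j$ whenever $a(g)$ lies in the convex hull of the $b_j$, although no candidate responds to $g$ at all.

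### 4.3 Fits made in sequence

Both theorems depend on the candidates being fitted separately. The obstruction disappears if the second family may depend on the first fit.

**PROPOSITION 1:** *Assume A1, and let $\mathcal A_0\subset\mathcal A$ be bounded and open. Let $\mu=\int x_1g$ be the mean obtained by fitting a Normal to the first asset. There is a smooth family of densities $\{f_{\mu,a}:a\in\mathcal A_0\}$ on $S$, depending on $g$ only through $\mu$, such that $KI(g,f_{\mu,a})$ is uniquely minimized at $a=a(g)$ whenever $a(g)\in\mathcal A_0$.*

Proof: Appendix 7.4.

Here the investor uses the fitted parameter as her portfolio. She does not re-optimize under the fitted density.

## 5 Application to asset allocation

### 5.1 One risky asset

Consider D'Amico's investor, with $u(t)=-e^{-\delta t}$, and her three candidates fitted by Kullback-Leibler distance. Hold the benchmark $\gamma$ of the double Gamma fixed, and let A1 and A2 hold for the other two candidates.

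The double Gamma criterion depends on $g$ only through $\int g\log g$ and the expectations of $1_{\{x<\gamma\}}$, $|x-\gamma|$ and $\log|x-\gamma|$. All four can be placed in the record. By Theorem 1, an exact rule therefore requires (5) for the Normal or for the Fisher-Tippett model. Differentiating (5) shows that $xe^{-\delta ax}$, for some $a\ne0$, must then lie in the span of $1$ and that model's scores. These spans are

$$\operatorname{span}\{1,x,x^2\}\qquad\text{and}\qquad\operatorname{span}\{1,\ e^{z},\ x(e^{z}-1)\},\quad z=(x-\mu)/\sigma,$$

and neither contains it. Hence no rule based on the three fits and their distances gives the true share throughout an open set of densities.

### 5.2 Several risky assets

With one risky asset, the construction of van der Laan and Gruber (2016) offers a way to design a better candidate. With several, most investors have none.

**THEOREM 3 (Investors who can be served):** *Assume A1, A2, A4 and $d\ge2$. If $R$ determines the portfolio on $\mathcal U$, then either $u$ is a polynomial, or there is $\lambda>0$ such that*

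$$e^{\lambda u(t)}+e^{\lambda u(-t)}=2e^{\lambda u(0)}\qquad\text{for all } t\in I\cap(-I). \tag{7}$$

*Conversely, assume A1. A record satisfying A2 and A4 that determines the portfolio on $\mathcal U$ exists if $u$ is a polynomial, or if (7) holds and $S=-S$.*

Proof: Appendix 7.5.

Condition (7) holds for $\log(1+t)$. It also holds for the logarithm of the Normal or logistic distribution function. The exact model is then the skew-symmetric family $h(x)e^{\lambda u(a\cdot x)}$ with $h$ even. For instance, a skew-normal family truncated to $S$ gives the true optimal portfolio of the investor whose utility is the log of the Normal distribution function, however badly it describes the returns.

The normalization in A4 matters. If a model could place mass where returns never fall, a small multiple of $e^{u(a\cdot x)}$ on $S$ would serve any investor.

Recall that utility is of the HARA class if $-u''(t)/u'(t)=1/(\kappa_0+\kappa_1t)$.

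**COROLLARY 1:** *Assume A1, A2, A4 and $d\ge2$. Let $u$ be a HARA utility that is neither logarithmic nor polynomial. Then $R$ does not determine the portfolio on any nonempty open subset of $\mathcal U$. Under A3, neither does $(R,w)$.*

Proof: Appendix 7.6.

This covers CARA utility and every CRRA utility with positive risk aversion other than one.

## 6 Conclusions

Combining models may improve the fit to the data and may reduce the investor's loss. Under the assumptions above, and for non-polynomial utility, it cannot eliminate that loss on an open set of densities unless one candidate locally does so alone, as long as the rule uses only the fitted parameters, distances and moments. With several risky assets, estimated weights can change this only for utilities of the form (6). Letting one model depend on the fit of another changes it for every investor.

These results concern exact identification and do not measure the remaining loss. Theorem 2 also leaves two cases undecided: one risky asset, and utilities (6) in which both terms are nonconstant.

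## 7 Appendix

### 7.1 Preliminaries

Spans and orthogonality refer to $L^2(S)$. A *direction* is a continuous function $\varphi$ with $\int\varphi=0$. At a given $g$, with $a=a(g)$, put

$$V(x)=x\,u'(a\cdot x),\qquad A=-\int xx^{\top}u''(a\cdot x)g,\qquad q_j(x)=\partial_y\rho_j(x,g(x),\theta_j(g)).$$

The matrix $A$ is positive definite. By the implicit function theorem, $a$ and $R$ are smooth on $\mathcal U$, and

$$da[\varphi]=A^{-1}\!\int V\varphi,\qquad d\theta_j[\varphi]=H_j^{-1}\!\int s_j\varphi,\qquad d\Delta_j[\varphi]=\int q_j\varphi. \tag{8}$$

Let $E(g)$ be the span of $1$, the $m_i$, the $q_j$ and the components of the $s_j$. Then $\ker dR$ consists of the continuous functions orthogonal to $E(g)$. Hence $da$ vanishes on $\ker dR$ if and only if every $V_i$ lies in $E(g)$.

The functions $1,V_1,\dots,V_d$ are linearly independent. Indeed, a relation among them extends analytically to the slab $\{x:a\cdot x\in I\}$. Evaluation at $x=0$ removes the constant, and $u'>0$ removes the rest. So $da$ is onto, and $a(g)\ne0$ on a dense open set.

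I use two elementary facts.

**(F1)** Suppose that finitely many $L^2$ functions depend smoothly on a parameter. The dimension of their span is maximal on a nonempty open set. There a subfamily is locally a basis, so projections on the span and coefficients in that basis are smooth.

**(F2)** Suppose that $1,e_1,\dots,e_n$ are linearly independent. For every sufficiently small closed ball $B$ in the interior of $S$, there are directions $\varphi_l$ that vanish on $B$ and satisfy $\int e_i\varphi_l=\delta_{il}$. This is because the Gram determinant over $S\setminus B$ remains positive, and continuous functions vanishing on $B$ are dense in $L^2(S\setminus B)$.

For a polynomial $P(x)=\sum_{m\ge1}P_m(x)$ with homogeneous parts $P_m$, define

$$\langle P\rangle_a(x)=\sum_mP_m(x)\,u^{(m)}(a\cdot x).$$

Thus $V_i=\langle x_i\rangle_a$. If $a$ and the coefficients of $P$ depend on parameters, and $Z$ is a vector field in those parameters, then

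$$Z\langle P\rangle_a=\big\langle (Za\cdot x)P+ZP\big\rangle_a. \tag{9}$$

**Lemma 1.** *Suppose that $u$ is not a polynomial and $a\in\mathcal A\setminus\{0\}$. If $\langle P\rangle_a$ vanishes on a ball in $S$, then $P=0$.*

*Proof.* By analyticity it vanishes on the whole slab. Write $u(t)=\sum_nu_nt^n$ near zero. For $n\ge\deg P$, the Taylor terms of degree $n$ give

$$u_n\sum_m n(n-1)\cdots(n-m+1)\,P_m(x)(a\cdot x)^{n-m}=0 .$$

Fix $x$ with $a\cdot x=1$. Infinitely many $u_n$ are nonzero, so the sum, which is a polynomial in $n$, vanishes identically. The falling factorials are linearly independent, so $P_m(x)=0$ for each $m$. Homogeneity gives $P_m=0$. ∎

**Lemma 2.** *Let $Z$ be a smooth vector field and $c$ a smooth vector-valued function on an open Euclidean set. On some nonempty open subset there is an operator $L=Z^n+\sum_{i<n}b_iZ^i$, with $n\ge1$ and smooth scalar $b_i$, such that $Lc=0$.*

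*Proof.* If $c\equiv0$, take $L=Z$. Otherwise let $n$ be the least integer such that $c,Zc,\dots,Z^nc$ are dependent at every point. Near a point where the first $n$ are independent, $Z^nc$ is a smooth combination of them. ∎

**Lemma 3.** *Let $\mathcal R$ be a smooth finite-dimensional statistic whose differential has constant rank near $g$. There are arbitrarily small neighborhoods of $g$ on which $\mathcal R$ determines the portfolio if and only if $da$ vanishes on $\ker d\mathcal R$ at every point. In that case $a$ is a smooth function of $\mathcal R$ there.*

*Proof.* Let $p$ be a maximal set of components of $\mathcal R$ with independent differentials. The inverse function theorem completes $p$ to coordinates $(p,z)$ ranging over a product of balls. By constancy of the rank, $\mathcal R$ depends on $p$ alone. Both conditions say that $a$ does not depend on $z$. ∎

The hypotheses of Theorems 1 and 2 pass to open subsets. It therefore suffices to establish (5) on one nonempty open set, and $\mathcal U$ may be shrunk freely. In particular, I take $a(g)\ne0$ throughout.

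### 7.2 Proof of Theorem 1

By (F1) and Lemma 3, we may assume that

$$V_1,\dots,V_d\in E(g)\qquad\text{for all } g\in\mathcal U. \tag{10}$$

Let $\mathcal C_j$ be the set of $g\in\mathcal U$ at which every $V_i$ lies in $\operatorname{span}(1,s_j)$. By A2 this set is defined by the vanishing of Gram determinants, so it is relatively closed.

It is enough to show that the $\mathcal C_j$ cover $\mathcal U$. One of them then has an interior point. Since $d\theta_j$ is onto, Lemma 3 gives (5), and since $da$ is onto, $k_j\ge d$.

Suppose that some $g$ belongs to no $\mathcal C_j$. For each $j$ choose $i(j)$ such that $1$, the components of $s_j$ and $V_{i(j)}$ are independent. Apply (F2) to these $J$ lists with one ball $B$, collect all the resulting directions, and set

$$g_t=g+\sum_lt_l\varphi_l .$$

By (8), each map $t\mapsto\theta_j(g_t)$ is a submersion at $0$, and the kernel of its differential contains a vector on which $da\neq0$. Project that vector onto the kernel at nearby points. This gives smooth vector fields $Z_j$ near $t=0$ with

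$$Z_j\theta_j=0,\qquad Z_ja\ne0. \tag{11}$$

Say that a function of $t$ and $x\in B$ has *type $j$* if it is a finite sum

$$\sum_l c_l(t)\,\psi_l(\theta_j(g_t),x),$$

where the $c_l$ are smooth and the maps $\theta\mapsto\psi_l(\theta,\cdot)\in L^2(B)$ are smooth. By the chain rule, linear differential operators in $t$ with smooth coefficients preserve type $j$.

Since $g_t=g$ on $B$, the restrictions of $s_j$ and $q_j$ to $B$ have type $j$. The functions $1$ and $m_i$ have every type. By (10) and (F1), on a nonempty open set of values of $t$ where (11) holds,

$$\langle x_1\rangle_{a(g_t)}=F_1+\dots+F_J\quad\text{on }B,\qquad F_j\text{ of type }j. \tag{12}$$

Apply Lemma 2 to $Z_1$ and the coefficient vector of $F_1$. Because $Z_1\theta_1=0$, the resulting operator $L_1$ acts on $F_1$ only through its coefficients, so $L_1F_1=0$.

The function $L_1F_2$ still has type $2$. On a smaller open set, Lemma 2 gives an operator $L_2$ in $Z_2$ that annihilates it. Continuing in this way, we obtain $L=L_J\cdots L_1$ that annihilates the right side of (12).

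Let $n_j$ be the order of $L_j$. By (9), $L\langle x_1\rangle_a=\langle P\rangle_a$, where the homogeneous part of $P$ of highest degree is

$$x_1\prod_{j=1}^J(Z_ja\cdot x)^{n_j}.$$

This is nonzero by (11), which contradicts Lemma 1. ∎

### 7.3 Proof of Theorem 2

**Step 1: the response of the weights.** Let $\Sigma=\{c\in\mathbb R^K:\sum_jc_j=0\}$ and $T(g)=\{M_c/M_w:c\in\Sigma\}$, where $w=w(g)$. The first-order condition for (4) is $\int gM_c/M_w=0$ for all $c\in\Sigma$. By A3,

$$(c,c')_g=\int g\,M_cM_{c'}/M_w^2$$

is an inner product, and so $w$ is smooth. For $\varphi\in\ker dR$ the fitted densities have zero derivative, and differentiating the first-order condition gives

$$(c,dw[\varphi])_g=\int\varphi\,M_c/M_w,\qquad c\in\Sigma. \tag{13}$$

Hence $\ker d(R,w)$ consists of the continuous functions orthogonal to $E+T$. Equation (13) also shows that the orthogonal complement of $dw(\ker dR)$ in $\Sigma$ is $\mathcal D(g)=\{c\in\Sigma:M_c/M_w\in E(g)\}$. Thus

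$$\Sigma=dw(\ker dR)\oplus\mathcal D(g). \tag{14}$$

Shrink $\mathcal U$ so that $E$, $E+T$ and $E+\operatorname{span}(V_1,\dots,V_d)$ have constant dimensions. Then $\mathcal D(g)$ varies smoothly, and Lemma 3 gives $V_i\in E+T$ for all $i$. The number

$$\nu=\dim da(\ker dR)=\dim\big(E+\operatorname{span}(V_1,\dots,V_d)\big)-\dim E$$

is constant. If $\nu=0$, Lemma 3 shows that $R$ alone determines the portfolio on an open set, and Theorem 1 finishes the proof. I now show that $\nu>0$ is impossible.

**Step 2: holding the record fixed.** Fix $g$ and apply (F2) to a basis of $E+T$ that contains $1$. This gives a ball $B$ and directions $\varphi_l$ whose span is complementary to $\ker d(R,w)$, at $g$ and at nearby densities.

Let $N$ be the set of densities $g+\sum_lt_l\varphi_l$, with $t$ small, whose record equals $R(g)$. By the rank theorem $N$ is a manifold, and its tangent space is a complement of $\ker d(R,w)$ in $\ker dR$. Both $da$ and $dw$ vanish on $\ker d(R,w)$. They therefore have the same images on this tangent space as on $\ker dR$.

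Along $N$ the fitted densities $f_j$ are fixed. So is the space $E_B$ of restrictions to $B$ of functions in $E$.

**Step 3: $\nu=d$.** Suppose that $0<\nu<d$. Locally on $N$ there are then a smooth nonzero vector $y$ with $y\cdot V\in E$ and a vector field $Z$ with $Za\ne0$.

On $B$, all the derivatives $Z^m\langle y\cdot x\rangle_a$ lie in the fixed finite-dimensional space $E_B$. By (9), their polynomials have leading parts $(Za\cdot x)^m(y\cdot x)$. Lemma 1 makes these derivatives linearly independent, a contradiction.

**Step 4: a straight line of weights.** Since $\nu=d\ge2$, there is a vector $v$ tangent to $N$ at $g$ such that $da[v]$ and $a(g)$ are linearly independent. By (14), the map

$$(g',c)\mapsto w(g')+c,\qquad g'\in N,\quad c\in\mathcal D(g'),$$

is a submersion at $(g,0)$ into the hyperplane $\sum_jw_j=1$. We can therefore choose a smooth curve $(g_t,c_t)$ through $(g,0)$, with initial velocity $(v,0)$, whose image is a straight line in $t$. Then

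$$M_{w(g_t)+c_t}=h_0+th_1$$

for fixed continuous functions $h_0>0$ and $h_1$.

By the definition of $\mathcal D$, $h_0+th_1=(1+e_t)M_{w(g_t)}$ with $e_t\in E(g_t)$. Also $V_1=\tilde e_t+M_{b_t}/M_{w(g_t)}$ with $\tilde e_t\in E(g_t)$ and $b_t\in\Sigma$. Put $a(t)=a(g_t)$ and $\Phi(t,x)=u'(a(t)\cdot x)$. Multiplying gives

$$(h_0+th_1)\,x_1\Phi=\tilde e_t\,M_{w(g_t)+c_t}+(1+e_t)M_{b_t}. \tag{15}$$

On $B$ the right side lies in the fixed finite-dimensional space spanned by the products $ef_j$, with $e\in E_B$ and $j\le K$.

**Step 5: a differential equation for $u$.** Apply Lemma 2, with $Z=\partial_t$, to the coordinates of the left side of (15) in that space. We obtain a monic operator $L$ of order $n\ge1$, with coefficients depending only on $t$, such that

$$h_0L[\Phi]+h_1L[t\Phi]=0\qquad\text{on }B.$$

This holds on an interval that we may take arbitrarily close to $0$. Move the origin of $t$ into that interval, redefining $h_0$ accordingly. We still have $h_0>0$, and $a(0)$ and $\dot a(0)$ are still independent.

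The last equation and its $t$-derivative form a linear system with the nonzero solution $(h_0,h_1)$. Therefore, at $t=0$,

$$L[\Phi]\;\partial_tL[t\Phi]-L[t\Phi]\;\partial_tL[\Phi]=0. \tag{16}$$

The candidate densities no longer appear, and (16) extends analytically in $x$ to the slab $\{a(0)\cdot x\in I\}$.

Choose $\xi$ with $a(0)\cdot\xi=0$ and $\dot a(0)\cdot\xi=1$. Given $y\in I$, choose $x^0$ with $a(0)\cdot x^0=y$, and put $x=x^0+z\xi$. At $t=0$, $\partial_t^m\Phi$ is a polynomial in $z$ of degree at most $m$, and its coefficient of $z^m$ is $u^{(m+1)}(y)$. Also $\partial_t^m(t\Phi)=m\,\partial_t^{m-1}\Phi$ there. The coefficient of $z^{2n}$ in (16) gives

$$(n+1)\big(u^{(n+1)}\big)^2=n\,u^{(n)}u^{(n+2)}\qquad\text{on }I.$$

Since $u$ is not a polynomial, $u^{(n)}\ne0$ on some interval. There the equation says that $|u^{(n)}|^{-1/n}$ is affine. By analyticity, $u^{(n)}(y)(\beta_0+\beta_1y)^n=\pm1$ on all of $I$.

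Here $\beta_0\neq0$ because $0\in I$, and $\beta_1\ne0$ because $u$ is not a polynomial. Integrating $n$ times gives (6), contrary to the hypothesis. ∎

### 7.4 Proof of Proposition 1

By concavity, $u(a\cdot x)$ is bounded above on $\mathcal A_0\times S$. Choose $\varepsilon>0$ such that $\varepsilon\int e^{u(a\cdot x)}dx<1$ on $\mathcal A_0$. The function

$$c\mapsto\varepsilon\int\exp\{u(a\cdot x)+c(x_1-\mu)\}\,dx$$

is convex and is below one at $c=0$. It tends to infinity as $c\to\infty$, because $x_1>\mu$ on a set of positive measure. It therefore equals one at a unique $c(\mu,a)>0$. Its derivative there is positive, so $c(\mu,a)$ is smooth.

Set $f_{\mu,a}=\varepsilon\exp\{u(a\cdot x)+c(\mu,a)(x_1-\mu)\}$. Since $\int(x_1-\mu)g=0$,

$$KI(g,f_{\mu,a})=\int g\log(g/\varepsilon)-\int u(a\cdot x)g,$$

which is uniquely minimized at $a(g)$. ∎

### 7.5 Proof of Theorem 3

Suppose that $u$ is not a polynomial. Theorem 1 gives a candidate satisfying (5) on an open set where $a\ne0$. Drop its index and write $\ell(\theta,x)=\log f(x;\theta)$ and $s=\partial_\theta\ell$. Since $d\theta$ is onto, the fitted parameters fill an open set. The first part of the argument is an integrability computation of Frobenius type.

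Differentiating (5) and using (8) shows that $V-\Gamma s$ is constant in $x$, where $\Gamma=A\,d\alpha\,H^{-1}$. The constant is zero, because $V$ and $s$ have mean zero under $g$.

The scores are independent, so $\Gamma$ is a smooth function of $\theta$ alone. It has rank $d$ because the $V_i$ are independent. Its rows define vector fields $X_1,\dots,X_d$ in $\theta$ with

$$X_i\ell=\langle x_i\rangle_\alpha .$$

Put $c_i=X_i\alpha$. The matrix with columns $c_i$ is $C=d\alpha\,\Gamma^\top=A^{-1}\Gamma H\Gamma^\top$. It is a product of two positive definite matrices, so its eigenvalues are positive.

For $i\ne l$, formula (9) gives

$$[X_i,X_l]\ell=\langle Q\rangle_\alpha,\qquad Q=(c_i\cdot x)x_l-(c_l\cdot x)x_i .$$

More generally, if $Y\ell=\langle P\rangle_\alpha$, then

$$[X_1,Y]\ell=\big\langle(c_1\cdot x)P+X_1P-(Y\alpha\cdot x)x_1\big\rangle_\alpha .$$

If $Q\ne0$ at some $\theta$, repeated bracketing with $X_1$ produces polynomials with leading parts $(c_1\cdot x)^mQ$ for every $m$. By Lemma 1 the corresponding functions are linearly independent. This is impossible, since each is a derivative of $\ell$ along a vector field and so lies in the span of the scores.

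Thus $Q=0$ for all $i\ne l$, which forces $C$ to be a scalar $\tau(\theta)>0$ times the identity. Independence of the scores also gives $[X_i,X_l]=0$. Applying this commutator to the $l$-th component of $\alpha$ gives $X_i\tau=0$. Since $d\ge2$, this holds for every $i$.

Follow the commuting flows of $X_1,\dots,X_d$ for small times $t_1,\dots,t_d$. Along them $\tau$ is constant, $\alpha=\alpha^0+\tau t$, and $\partial_{t_i}\ell=\tau^{-1}\partial_{t_i}u(\alpha\cdot x)$. Put $\lambda=1/\tau$ and $W=e^{\lambda u}$. The model then contains the densities $h(x)W(a\cdot x)$ for all $a$ in an open set, with one positive continuous function $h$. By A4,

$$\int h(x)W(a\cdot x)\,dx=1 \tag{17}$$

on that set. The left side is analytic on the connected set $\mathcal A$, so (17) also holds near $a=0$. Differentiating $n\ge1$ times in $a_1$ at zero gives

$$W^{(n)}(0)\int h(x)x_1^n\,dx=0.$$

For even $n$ the integral is positive. Hence $W-W(0)$ is odd near zero, and (7) follows by analyticity.

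For the converse, a polynomial utility is served by a record of moments. Suppose instead that (7) holds and $S=-S$. Then $f(x;a)=W(a\cdot x)/(W(0)\operatorname{vol}S)$ is a density on $S$ for every $a\in\mathcal A$. Up to a constant, its distance from $g$ is $-\lambda\int u(a\cdot x)g$, so its fitted parameter is $a(g)$. Its Hessian is $\lambda A$ and its score is $\lambda V$, so A2 holds. ∎

### 7.6 Proof of Corollary 1

Let $r=-u''/u'=1/(\kappa_0+\kappa_1t)$. If (7) holds, then $W'$ is even, so $(\log W')'=\lambda u'-r$ is odd. Its value and its second derivative therefore vanish at zero. Using $u'''/u'=r^2-r'$, we obtain

$$r''(0)=r(0)\big(r(0)^2-r'(0)\big).$$

Since $r'=-\kappa_1r^2$ and $r''=2\kappa_1^2r^3$, this reads $2\kappa_1^2=1+\kappa_1$. The root $\kappa_1=1$ gives logarithmic utility, and $\kappa_1=-1/2$ gives a cubic. Both are excluded, so Theorem 3 proves the first assertion.

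If $u$ had the form (6) with $\kappa\beta\ne0$, then $u'$ would be rational with a simple pole. At that pole $r$ would have residue one, which again gives $\kappa_1=1$. So Theorem 2 applies. If $(R,w)$ determined the portfolio on an open set, then $R$ would do so on a smaller one, contradicting the first assertion. ∎
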